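# Exact Limits of Binary Label Aggregation with Priced Identities, and a Sharp Gap for Open-Ended Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a crowdsourcing system must lose to *sophisticated* adversaries, who collude, see the honest responses, and choose which tasks to answer. For $k$ adversaries and perfectly reliable honest workers, Jagabathula, Subramanian and Venkataraman bounded the loss of their hard-penalty algorithm by the sum of the $2k$ largest degrees in an optimal semi-matching. They conjectured that the $k$ largest suffice. We prove the conjecture and then determine how far other algorithms can go beyond it.

For binary tasks, when fake identities and corrupted honest labels have known prices, one polynomial-time rule is exactly minimax on every assignment graph, without knowing the graph. Consequently, with reliable honest workers and $k$ fake identities *on average*, the minimax loss is exactly half the sum of the $k$ largest fractional semi-matching degrees $\bar d_i$. We also characterize the concave, degree-weighted guarantees that remain possible when the price is unknown.

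For open-ended tasks (more possible labels than adversaries) with $n$ reliable honest workers, fix the graph and let $k\to\infty$. The minimax number of correct labels is then asymptotically between $1$ and $1/(2\ln^2 2)\approx1.041$ times $(\sum_i\sqrt{\bar d_i})^2/(n+k)$. Graphs with identical degrees approach both ends, so no formula in these degrees can be more accurate.

**Keywords:** Crowdsourcing, Adversary, Semi-matching, Minimax lower bounds

## 1. Introduction

Public rating and labeling platforms let users decide which items to label, and attackers can buy accounts on them in bulk (Wang et al., 2012). The operator must therefore aggregate responses on a graph that it did not design, and part of which was drawn by the attacker.

Jagabathula et al. (2016) gave guarantees for this setting on arbitrary graphs, assuming binary labels and honest workers who never err. Let $d_1\ge d_2\ge\cdots$ be the workers' degrees when each task is assigned to one of its honest workers as evenly as possible. Their Theorem 15 shows that $k$ adversaries affect at most $\sum_{i\le 2k}d_i$ tasks under their hard-penalty aggregation, and they conjecture the bound $\sum_{i\le k}d_i$. Their Theorem 12 gives a lower bound for all algorithms, which they show to be within a constant factor of the upper bound when the $d_i$ are distinct.

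With repeated degrees, the two bounds can be far apart. On a complete graph with an honest majority, majority vote makes no errors, although the $d_i$ can be arbitrarily large. It is thus unclear whether these degrees measure the difficulty of the problem or only the behavior of one algorithm.

We show that, in their fractional form, they measure the difficulty exactly once the attacker *pays for* identities instead of holding a fixed number of them. We then turn to the multi-class setting, which Jagabathula et al. left open. For open-ended tasks and many adversaries, the degrees determine the answer up to a factor of $1/(2\ln^22)$, and this factor is sharp.

### 1.1 Main contributions

**Algorithmic contributions.** We give two rules, each defined by a convex program. The *signed semi-matching* rule gives each worker a limited voting weight, spreads it over her tasks, and lets opposite votes cancel. The *proportional* rule maximizes the product of the workers' reputations. It has no parameters and allows any number of labels.

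**Theoretical contributions.** Honest workers are perfectly reliable except where stated. We do not assume an honest majority.

1. *Known prices, binary tasks.* Suppose the attacker pays for each identity and for each honest label it corrupts. We find its minimax profit on every graph (Theorem 2). The lower bound holds for rules that know the graph, and the signed semi-matching rule attains it without that knowledge. With $k$ identities on average and no corrupted labels, exactly $\frac12\sum_{i\le k}\bar d_i$ tasks are lost (Corollary 3).

2. *The hard-penalty algorithm.* The conjectured bound holds, and its leading constant cannot be lowered (Theorem 4). The algorithm can thus lose asymptotically twice the value above.

3. *Unknown prices, binary tasks.* A concave damage curve $\psi$ can be guaranteed on all graphs if and only if $\psi(x)+\psi(1/x)\ge1$ (Theorem 5). Saving the factor of two is impossible without side information in general, but possible on regular graphs.

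4. *Open-ended tasks.* On every fixed graph, as a hard cap $k$ on the number of adversaries grows, the proportional rule obtains at least a fraction $2\ln^22-o(1)$, or about 96%, of the minimax number of correct labels (Theorem 6). Two graphs with the same degrees can have minimax values whose ratio is arbitrarily close to this fraction (Theorem 7).

### 1.2 Related Work

Three lines of work bear on our results.

**Adversarial crowdsourcing.** The closest work is Jagabathula et al. (2016), and our attacks build on their idea of making adversaries indistinguishable from honest workers. Ghosh et al. (2011), Steinhardt et al. (2016) and Kleindessner and Awasthi (2018) tolerate colluding workers under random or dense assignments. Ma and Olshevsky (2020) characterize the graphs on which their matrix completion method recovers worker skills under locally bounded corruption. We know of no earlier exact minimax value for arbitrary graphs when adversaries choose their own tasks.

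**Costly identities.** Wagman and Conitzer (2008) study a single two-way election with costly extra votes. Under their false-name-proof rule, the winning probability in a contested election grows linearly with the margin. Our first rule has this form on each task. The new difficulty is that one identity can vote on many tasks.

**Balanced allocations.** The facts we need about balanced degrees are standard (Fujishige, 1980; Harvey et al., 2003). Brandt et al. (2023) study donors who fund their least-funded charities, and relate this to maximizing a product of minimum-type utilities. Both of our rules are relatives of that mechanism. Lemma 9 is the usual proportional fairness inequality (see Fain et al., 2016). The attack in Theorem 6 borrows power-of-two rounding from inventory theory, and our constant is the square of the one in Roundy (1985). Theorem 7 shows that no other attack does better on the worst graphs.

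## 2. Setup

There is a set $\mathcal T$ of $m$ tasks with true labels $y_t$ and a set $H$ of $n$ honest workers. Worker $w$ labels the tasks in $\mathcal T_w$, and her response to $t$ is $\mathcal L_{wt}$. The honest assignment graph $\mathcal B_H$ is arbitrary, except that it has no isolated workers or tasks. For $\mathcal T'\subseteq\mathcal T$, write
$$\deg_w(\mathcal T')=|\mathcal T_w\cap\mathcal T'|,\qquad \mathrm{PreIm}(\mathcal T')=\{w\in H:\deg_w(\mathcal T')>0\}.$$
The graph is $(l,r)$-regular if every worker has $l$ tasks and every task has $r$ workers. Binary labels are $\pm1$.

**Attacks and rules.** An *attack* is a probability distribution over true labelings together with adversarial responses. Each adversary labels any tasks in any way. Honest workers are *reliable*, meaning always correct, except in Theorem 2 and Corollary 3. There the attack may also make honest responses of its choice wrong.

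A *rule* sees the multiset of all workers' response rows and outputs a possibly random labeling. This includes every decision rule in the class considered by Jagabathula et al. (2016). We write $\mathrm{Aff}$ for the number of *affected*, or wrongly labeled, tasks.

**Degrees.** A *semi-matching* assigns each task to one adjacent worker, its *owner*. It is optimal if it minimizes the sum of the squared worker degrees. Let $d_1\ge\dots\ge d_n$ be the degrees in an optimal semi-matching of $\mathcal B_H$.

A *fractional* semi-matching instead splits each task into shares $z_{wt}\ge0$ among its workers, with $\sum_wz_{wt}=1$. Minimizing the same objective gives unique degrees $\bar d_w=\sum_tz_{wt}$, which we also list in decreasing order. Set $d_i=\bar d_i=0$ for $i>n$. By the first-order conditions, $z$ is optimal if and only if

$$\text{each task gives positive shares only to its neighbors of least degree.}\tag{1}$$

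In particular, $\bar d_n>0$. On a regular graph every $\bar d_i$ equals $m/n$.

**Lemma 1 (Degrees and pre-images)** *For every $\theta\ge0$,*
$$\max_{\mathcal T'\subseteq\mathcal T}\big(|\mathcal T'|-\theta|\mathrm{PreIm}(\mathcal T')|\big)=\sum_i(\bar d_i-\theta)_+ .$$
*For integer $\theta$ this also equals $\sum_i(d_i-\theta)_+$. Moreover, $\sum_{i\le k}\bar d_i\le\sum_{i\le k}d_i\le k+\sum_{i\le k}\bar d_i$.*

## 3. Aggregation Algorithms

### 3.1 Signed Semi-Matching

The first rule is for binary tasks. Its parameters are the price $\lambda\ge0$ of an identity and the price $\kappa\ge0$ of a wrong honest label. Both are measured in units of the attacker's gain from one affected task.

**Algorithm 1** SIGNED SEMI-MATCHING

1. Give every response a weight $x_{wt}\in[0,\kappa/2]$, subject to $\sum_tx_{wt}=\min\{\lambda,\kappa|\mathcal T_w|/2\}$ for every worker $w$.
2. Choose the weights to minimize $\sum_tF_t^2$, where $F_t=\sum_w\mathcal L_{wt}x_{wt}$.
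3. Label task $t$ as $+1$ with probability $\frac12+F_t$, truncated to $[0,1]$.

Step 2 is a convex quadratic program, so it takes polynomial time for rational prices. It moves each worker's weight to the tasks on which her answer is faring worst.

### 3.2 Proportional Reputations

The second rule allows any finite label set. Workers with no responses are ignored.

**Algorithm 2** PROPORTIONAL

1. Choose a distribution $p_t$ over labels for each task and a reputation $h_w>0$ for each worker. Maximize $\sum_w\ln h_w$ subject to $h_w\le p_t(\mathcal L_{wt})$ for every response.
2. Draw the label of task $t$ from $p_t$.

A worker of reputation $h_w$ is thus followed with probability at least $h_w$ on each of her tasks.

### 3.3 Connection with the hard-penalty algorithm

The *penalty-based aggregation* of Jagabathula et al. (2016) accepts unanimous labels. It splits every other task into two copies, one per label, each adjacent to the workers who gave that label. It computes an optimal semi-matching of the copies and outputs the label whose owner has the smaller degree, breaking ties at random.

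That algorithm balances the tasks' penalties over the workers. Algorithm 1 balances the workers' weights over the tasks and keeps each task whole, so that opposing weights cancel.

## 4. Theoretical Results

All proofs are in Appendix A.

### 4.1 Binary tasks: known prices

If an attack uses $\boldsymbol k$ adversaries and $\boldsymbol e$ wrong honest labels, its *profit* is $\mathbb E[\mathrm{Aff}-\lambda\boldsymbol k-\kappa\boldsymbol e]$. Define
$$\Phi(\lambda,\kappa)=\max_{\mathcal T'\subseteq\mathcal T}\Big(\frac{|\mathcal T'|}2-\sum_{w\in H}\min\Big\{\lambda,\frac\kappa2\deg_w(\mathcal T')\Big\}\Big).$$

**Theorem 2 (Exact minimax profit)** *For binary tasks, every graph $\mathcal B_H$ and all $\lambda,\kappa\ge0$:*

1. *Some attack has profit at least $\Phi(\lambda,\kappa)$ against every rule, including rules that know $\mathcal B_H$.*
2. *On every input with $k$ adversaries and $e$ wrong honest labels, Algorithm 1 has $\mathbb E[\mathrm{Aff}]\le\lambda k+\kappa e+\Phi(\lambda,\kappa)$.*
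3. *If $\kappa\ge1$, then $\Phi(\lambda,\kappa)=\sum_i(\bar d_i/2-\lambda)_+$, and the attack in part 1 needs no wrong honest labels.*

Part 3 gives the degrees a direct meaning: against an optimal defense, the $i$-th identity is worth $\bar d_i/2$ tasks to the attacker.

Prices can be exchanged for budgets. Let $V(k,e)$ be the minimax value of $\mathbb E[\mathrm{Aff}]$ over attacks with $\mathbb E\boldsymbol k\le k$ and $\mathbb E\boldsymbol e\le e$. Here the rule may depend on $\mathcal B_H$, $k$ and $e$.

**Corollary 3 (Average budgets)** *For binary tasks, $V(k,e)=\min_{\lambda,\kappa\ge0}\big(\lambda k+\kappa e+\Phi(\lambda,\kappa)\big)$. In particular, on every graph and for every integer $k\ge1$,*
$$V(k,0)=\frac12\sum_{i\le k}\bar d_i ,$$
*and on every $(l,r)$-regular graph,*
$$V(k,e)=\min\Big\{\frac m2,\ \frac{km}{2n}+\frac er\Big\}.$$

The upper bound also applies under a hard cap of $k$ adversaries. With reliable honest workers, $\lambda=\bar d_k/2$ and $\kappa=1$, it replaces $\sum_{i\le2k}d_i$ by $\frac12\sum_{i\le k}\bar d_i$.

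The lower bound uses the averaging, since the attack may occasionally use as many as $n$ identities. The complete graph shows that it can fail under a hard cap. It also lets the attacker place the honest errors, so we claim no tightness for independent noise.

**Theorem 4 (The conjectured hard-penalty bound)** *Suppose tasks are binary and honest workers are reliable. Under penalty-based aggregation, $k$ adversaries affect at most $\sum_{i\le k}d_i$ tasks, whichever optimal semi-matching is used and however ties are broken. If $d_1=\dots=d_n=d$ and $1\le k\le n$, they can affect at least $(k-1)(d-1)$ tasks.*

By Lemma 1 and Corollary 3, the upper bound is at most $2V(k,0)+k$. The equal-degree case shows that the factor $2$ is asymptotically attained.

### 4.2 Binary tasks: unknown prices

We next consider rules that are given only the responses. Let $\psi:[0,\infty)\to[0,1]$ be concave and nondecreasing. Think of $\psi(x)$ as the fraction of a worker's tasks lost when $x$ identities are directed against her. Call $\psi$ *achievable* if a single rule satisfies
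$$\mathbb E[\mathrm{Aff}]\le\sup\Big\{\sum_{i\le n}\bar d_i\,\psi(x_i):x_i\ge0,\ \sum_ix_i\le k\Big\}$$
for every graph, every $k$, and every input with $k$ adversaries.

**Theorem 5 (Achievable damage curves)** *For binary tasks and reliable honest workers, a concave nondecreasing $\psi$ is achievable if and only if $\psi(x)+\psi(1/x)\ge1$ for all $x>0$.*

The curve $\alpha\min\{x,1\}$ corresponds to the bound $\alpha\sum_{i\le k}\bar d_i$, and it fails the condition for every $\alpha<1$. So without side information, no rule improves on this bound by a constant factor on all graphs.

On the other hand, the curve equal to $x/2$ for $x\le1$ and $1-1/(2x)$ for $x\ge1$ satisfies the condition. On regular graphs it gives $\mathbb E[\mathrm{Aff}]\le km/(2n)$. One parameter-free rule therefore attains $V(k,0)$ on all regular graphs and for all $k\le n$.

### 4.3 Open-ended tasks

We now return to a hard cap of $k$ adversaries, and suppose that the finite label set has at least $k+1$ elements. When $k$ is large, most tasks are lost, so we count those that are saved. Let $C(\mathcal B_H,k)$ be the largest expected number of correct labels that a rule knowing $\mathcal B_H$ and $k$ can guarantee. Put
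$$R=\sum_i\sqrt{\bar d_i},\qquad k_0=2R\big/\sqrt{\bar d_n}.$$

**Theorem 6 (Square-root law)** *Suppose honest workers are reliable and there are at least $k+1$ labels. For every graph,*
$$\frac{R^2}{n+k}\ \le\ C(\mathcal B_H,k)\ \le\ \frac1{2\ln^22}\cdot\frac{R^2}{n+k-k_0},$$
*where the second inequality requires $n+k>k_0$. Algorithm 2 guarantees the left-hand side without knowing $\mathcal B_H$ or $k$. If the graph is regular and $n$ divides $k$, the first inequality is an equality.*

The attack hides worker $w$ among $j_w$ equally plausible versions of herself, ideally with $j_w$ proportional to $\sqrt{\bar d_w}$. Versions of workers who share tasks must fit together. We arrange this by making the $j_w$ divide one another, which costs the factor $1/(2\ln^22)$. The next theorem shows that on some graphs every attack pays this cost.

**Theorem 7 (Both constants are sharp)** *In the setting of Theorem 6, for every $\varepsilon>0$ there are graphs $\mathcal B$ and $\mathcal B'$ with identical sequences $(d_i)$ and $(\bar d_i)$ such that*
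$$C(\mathcal B,k)\ge\Big(\frac1{2\ln^22}-\varepsilon\Big)\frac{R^2}{n+k}\quad\text{for all }k,$$
$$C(\mathcal B',k)=(1+o(1))\frac{R^2}{n+k}\quad\text{as }k\to\infty.$$

The workers of $\mathcal B$ have nested task sets, so the candidate labelings left by any attack are organized by a chain of refining partitions. An entropy inequality limits how efficiently such a chain can grow, and it is tight when every cell is split in half.

## 5. Conclusions

For binary tasks with priced identities, fractional semi-matching degrees give the exact minimax damage on every graph. The hard-penalty algorithm meets its conjectured bound, but can lose a factor of two against this value. For open-ended tasks with many adversaries, the degrees determine the minimax accuracy up to the sharp factor $1/(2\ln^22)$. We leave open the exact values for a fixed number of labels greater than two, and for honest workers who err independently.

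## Appendix A. Proofs of the theorems

### A.1 Proof of Lemma 1

Every $\mathcal T'$ satisfies $|\mathcal T'|\le\sum_{w\in\mathrm{PreIm}(\mathcal T')}\bar d_w$, so the maximum is at most $\sum_i(\bar d_i-\theta)_+$. For equality, take the tasks that give a positive share to a worker of degree above $\theta$. By (1), their pre-image is exactly the set of such workers, and their number is the total degree of those workers.

The same upper bound holds with $d$ in place of $\bar d$. For equality at integer $\theta$, draw an arc from each task's owner to each of the task's neighbors. Let $Q$ be the set of workers reachable from those of degree above $\theta$, including those workers themselves. Every member of $Q$ has degree at least $\theta$, since otherwise shifting tasks along a path would lower the sum of squares. The tasks owned by $Q$ have their pre-image in $Q$. They therefore give a value of at least $\sum_{w\in Q}(d_w-\theta)=\sum_i(d_i-\theta)_+$.

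Finally, any nonincreasing sequence $(s_i)$ has $\sum_{i\le k}s_i\le k\theta+\sum_i(s_i-\theta)_+$, with equality at $\theta=s_k$. The last two inequalities of the lemma follow by applying this to $\bar d$ with $\theta=d_k$, and to $d$ with $\theta=\lceil\bar d_k\rceil$. ∎

### A.2 Proof of Theorem 2

**Part 1. The attack.** Fix $\mathcal T'\subseteq\mathcal T$ and $S\subseteq H$. The truth is $+1$ outside $\mathcal T'$, and it equals one common fair random sign on $\mathcal T'$. Honest workers outside $S$ always answer $+1$. Each $w\in S$ answers correctly, and one adversary submits her row with the signs on $\mathcal T'$ reversed.

The multiset of rows does not depend on the random sign. Hence, against every rule,
$$\mathbb E[\mathrm{Aff}]\ge\frac{|\mathcal T'|}2,\qquad \boldsymbol k=|S|,\qquad\mathbb E\boldsymbol e=\frac12\sum_{w\in H\setminus S}\deg_w(\mathcal T').\tag{2}$$
Take $\mathcal T'$ attaining $\Phi$, and take $S=\{w:\kappa\deg_w(\mathcal T')/2>\lambda\}$. The profit is then at least $\Phi$.

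**Part 2. The guarantee.** For a worker $w$, let $U_w=\{t\in\mathcal T_w:\mathcal L_{wt}F_t<1/2\}$. We claim that
$$\sum_{t\in U_w}x_{wt}=\min\{\lambda,\kappa|U_w|/2\}.\tag{3}$$
The constraints give "$\le$". If the inequality were strict, some $t\in U_w$ would have $x_{wt}<\kappa/2$, and some $t'\in\mathcal T_w\setminus U_w$ would have $x_{wt'}>0$. Moving weight from $t'$ to $t$ would change the objective at rate $2(\mathcal L_{wt}F_t-\mathcal L_{wt'}F_{t'})<0$, contradicting optimality.

Let $\mathcal T'=\{t:y_tF_t<1/2\}$. Task $t$ is affected with probability at most $(1/2-y_tF_t)_+$, so
$$\mathbb E[\mathrm{Aff}]\le\frac{|\mathcal T'|}2-\sum_w\ \sum_{t\in\mathcal T'\cap\mathcal T_w}y_t\mathcal L_{wt}x_{wt}.\tag{4}$$
For an adversary, the inner sum is at least $-\lambda$.

Now let $w$ be honest, with $e_w$ wrong responses. Her correctly answered tasks in $\mathcal T'$ are exactly her correctly answered tasks in $U_w$, and there are at least $\deg_w(\mathcal T')-e_w$ of them. Each wrong response carries weight at most $\kappa/2$. Removing the wrong responses from (3) therefore leaves weight at least
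$$\min\Big\{\lambda-\frac\kappa2e_w,\ \frac\kappa2\big(\deg_w(\mathcal T')-e_w\big)\Big\}$$
on correct responses in $\mathcal T'$. Her wrong responses subtract at most another $\kappa e_w/2$ from her inner sum in (4). That sum is thus at least $\min\{\lambda,\kappa\deg_w(\mathcal T')/2\}-\kappa e_w$. Substituting into (4) proves part 2.

**Part 3. The case $\kappa\ge1$.** Let
$$\Phi_0=\max_{\mathcal T'}\big(|\mathcal T'|/2-\lambda|\mathrm{PreIm}(\mathcal T')|\big).$$
By Lemma 1, $\Phi_0=\sum_i(\bar d_i/2-\lambda)_+$. Clearly $\Phi\ge\Phi_0$.

Conversely, given $\mathcal T'$, define $S$ as in part 1. Delete from $\mathcal T'$ every task labeled by an honest worker outside $S$. At most $\sum_{w\in H\setminus S}\deg_w(\mathcal T')$ tasks are deleted, and the rest have their pre-image in $S$. Since $\kappa\ge1$, this gives $\Phi_0\ge\Phi$.

Finally, apply (2) to a maximizer of $\Phi_0$ with $S=\mathrm{PreIm}(\mathcal T')$. This attack has $\boldsymbol e=0$. ∎

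#### A.2.1 Proof of Corollary 3

Theorem 2 gives $V(k,e)\le\lambda k+\kappa e+\Phi(\lambda,\kappa)$ for all prices. For the converse, mix the attacks (2). Maximizing $\mathbb E|\mathcal T'|/2$ over distributions on pairs $(\mathcal T',S)$, subject to the two average budgets, is a feasible and bounded linear program. Its dual is $\min_{\lambda,\kappa\ge0}(\lambda k+\kappa e+\Phi(\lambda,\kappa))$, which proves the general formula.

Since $\Phi$ is nonincreasing in $\kappa$, part 3 of Theorem 2 gives
$$V(k,0)=\min_{\lambda\ge0}\Big(\lambda k+\sum_i(\bar d_i/2-\lambda)_+\Big)=\frac12\sum_{i\le k}\bar d_i .$$

On an $(l,r)$-regular graph, put $\tau=\min\{\lambda,\kappa l/2\}$. By concavity,
$$\sum_{w\in H}\min\Big\{\lambda,\frac\kappa2\deg_w(\mathcal T')\Big\}\ge\frac\tau l\sum_{w\in H}\deg_w(\mathcal T')=\frac{\tau n}m|\mathcal T'|,$$
with equality at $\mathcal T'=\emptyset$ and $\mathcal T'=\mathcal T$. Hence $\Phi=(m/2-n\tau)_+$. It remains to minimize $\tau k+2\tau e/l+(m/2-n\tau)_+$. The minimum is at $\tau=0$ or $\tau=m/(2n)$, which gives the stated value. ∎

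### A.3 Proof of Theorem 4

Let $M$ be the semi-matching computed by the algorithm, with degrees $b_w$. Let $M_H$ be an optimal semi-matching of $\mathcal B_H$, with degrees $d_w$. Each non-unanimous task has a *true* copy and a *false* copy. Only adversaries are adjacent to false copies.

**Lemma 8** *For every integer $D\ge0$, the number $X$ of true copies whose owner has $b_w>D$ is at most $\sum_{i:\,d_i>D}d_i$.*

**Proof** For each non-unanimous task, draw an arc from the $M$-owner of its true copy to its $M_H$-owner. An honest worker has out-degree $b_w$ and in-degree at most $d_w$. An adversary has in-degree zero.

Consider a directed path from $u$ to $v$. Shifting true copies forward along it cannot improve $M$, so
$$b_v\ge b_u-1.\tag{5}$$
If $u$ is honest, then so is every worker on the path. Shifting tasks backward cannot improve $M_H$, so in that case
$$d_v\le d_u+1.\tag{6}$$

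Let $P$ be the number of honest workers with $b_w>D$. We first show that $P\le|\{i:d_i>D\}|$. Consider only the arcs that leave honest workers. Decompose them into cycles and paths, so that each vertex starts as many paths as its excess of out-degree, or ends as many as its excess of in-degree.

An honest $u$ with $b_u>D\ge d_u$ starts a path. Its endpoint $v$ has $d_v>b_v$, so (5) and (6) force $b_v=D$ and $d_v=D+1$. Such a $v$ ends only one path. We thus obtain an injection from $\{u\in H:b_u>D\ge d_u\}$ to $\{v\in H:d_v>D\ge b_v\}$, which proves the bound on $P$.

Now use all arcs. Let $Q$ consist of the workers with $b_w>D$ and all workers reachable from them. By (5), each member of $Q$ with $b_w\le D$ has $b_w=D$, and she is honest because she has an incoming arc. Let $P'$ be the number of these members. Exactly $X+DP'$ arcs start in $Q$, and all of them end among its $P+P'$ honest members. Therefore
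$$X+DP'\le\sum_{w\in Q\cap H}d_w\le\sum_i(d_i-D)_++D(P+P').$$
Cancel $DP'$ and apply the bound on $P$. ∎

**Upper bound.** Unanimous tasks are labeled correctly, because each has an honest worker. Order the adversaries so that $b_{a_1}\ge\dots\ge b_{a_k}$. If $b_{a_i}\le d_i$ for all $i$, then there are at most $\sum_{i\le k}d_i$ false copies, and we are done.

Otherwise, let $j$ be the largest index with $b_{a_j}>d_j$. The adversaries after $a_j$ own at most $\sum_{j<i\le k}d_i$ false copies. If the false copy of an affected task is owned by one of $a_1,\dots,a_j$, then the owner of its true copy has degree at least $b_{a_j}>d_j$. By Lemma 8 with $D=d_j$, there are at most $\sum_{i<j}d_i$ such tasks. Adding the two counts proves the bound.

**Lower bound.** Let $k-1$ adversaries answer wrongly on disjoint sets of $d-1$ tasks. Let the last adversary answer wrongly on all remaining tasks. The true copies and the honest workers then form a copy of $\mathcal B_H$ with no edges to the rest of the graph. By strict convexity, every optimal semi-matching gives every honest worker degree $d$. The first $k-1$ adversaries have degree $d-1$, so they win all their tasks. ∎

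### A.4 Proof of Theorem 5

**Lemma 9** *With reliable honest workers and at most $k$ adversaries, Algorithm 2 satisfies $\sum_{w\in H}1/h_w\le n+k$.*

**Proof** For small $s>0$, replace $p_t$ by $(1-s)p_t+s\delta_{y_t}$, and replace $h_w$ by $(1-s)h_w+s\mathbf 1[w\in H]$. This preserves feasibility. The derivative of the objective at $s=0$ is $\sum_{w\in H}1/h_w$ minus the number of workers, and by optimality it is not positive. ∎

**Sufficiency.** Define $g(p)=1-\psi(1/p-1)$ for $p\in(0,1]$, and $g(0)=0$. Then $g$ is nondecreasing, and the hypothesis gives $g(p)+g(1-p)\le1$. After Step 1 of Algorithm 2, we can therefore output each label $c$ with probability at least $g(p_t(c))$.

For $w\in H$, put $x_w=1/h_w-1\ge0$. Lemma 9 gives $\sum_wx_w\le k$. Task $t$ is affected with probability at most $\psi(x_w)$, for each of its honest workers $w$. Averaging these bounds with the optimal shares $z_{wt}$ and summing over tasks gives $\mathbb E[\mathrm{Aff}]\le\sum_w\bar d_w\psi(x_w)$.

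**Necessity.** Consider one task with $a$ votes for $+1$ and $b$ votes for $-1$. If the first group is honest, each of its members has fractional degree $1/a$. By concavity, the guarantee then bounds the probability of output $-1$ by $\psi(b/a)$. If the second group is honest, it bounds the probability of output $+1$ by $\psi(a/b)$. The input is the same in both cases, so $\psi(b/a)+\psi(a/b)\ge1$. Continuity of $\psi$ on $(0,\infty)$ extends this to all positive reals. ∎

### A.5 Proof of Theorem 6

**Part 1. The guarantee.** By the Cauchy–Schwarz inequality and Lemma 9, the expected number of correct labels under Algorithm 2 is
$$\sum_tp_t(y_t)\ge\sum_t\sum_{w\in H}z_{wt}h_w=\sum_{w\in H}\bar d_wh_w\ge\frac{R^2}{\sum_{w\in H}1/h_w}\ge\frac{R^2}{n+k}.$$

**Part 2. The attack.** Let $j_w$, for $w\in H$, be positive integers given by a nondecreasing function of $\bar d_w$. Suppose that each divides all larger ones and that $\sum_wj_w\le n+k$. Then every $j_w\le k+1$. Put $j_t=\min\{j_w:t\in\mathcal T_w\}$.

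Draw $\omega$ uniformly from $\{0,\dots,\max_wj_w-1\}$ and set $y_t=\omega\bmod j_t$. The row of $w$ depends only on $\omega\bmod j_w$. For each of the other $j_w-1$ residues, add an adversary who submits the corresponding row. This uses at most $k$ adversaries, and the multiset of rows does not depend on $\omega$. Since $y_t$ is uniform on $j_t$ values,
$$C(\mathcal B_H,k)\le\sum_t\frac1{j_t}=\sum_{w\in H}\frac{\bar d_w}{j_w}.\tag{7}$$
The equality holds because, by (1), $z_{wt}>0$ implies $j_w=j_t$. On a regular graph with $n\mid k$, the choice $j_w=1+k/n$ makes (7) equal to $mn/(n+k)=R^2/(n+k)$.

**Part 3. Choosing the $j_w$.** Draw $u$ uniformly from $[0,1)$. Round each $\sqrt{\bar d_w}$ down to the nearest number $s_w$ of the form $2^{u+i}$ with $i\in\mathbb Z$. Then $\log_2(\sqrt{\bar d_w}/s_w)$ is uniform on $[0,1)$. With $A=\sum_ws_w$ and $B=\sum_w\bar d_w/s_w$, we get
$$\mathbb E[2A]=\mathbb E[B]=R/\ln2 .$$
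Fix $u$ such that $2A+B\le2R/\ln2$. By the AM–GM inequality, $AB\le R^2/(2\ln^22)$.

Let $s_*=\min_ws_w$. Since $s_*>\sqrt{\bar d_n}/2$ and $A\le R$, we have $A/s_*\le k_0$. Set
$$J=\lfloor(n+k)s_*/A\rfloor\ge1,\qquad j_w=Js_w/s_* .$$
The ratios $s_w/s_*$ are powers of two, so these integers meet the conditions of part 2. Their sum $JA/s_*$ is at least $n+k-k_0$. The bound (7) equals $AB/(JA/s_*)$, and the theorem follows. ∎

### A.6 Proof of Theorem 7

For a partition of a finite probability space, let $j$ be its number of cells, $\sigma$ the sum of its squared cell probabilities, and $\eta$ its Shannon entropy in nats. Jensen's inequality gives
$$-\ln\sigma\le\eta\le\ln j.\tag{8}$$
Put $\beta=\sqrt2/\ln2$, and note that $\beta>2$.

**Lemma 10** *If a partition with parameters $(j',\sigma',\eta')$ refines one with parameters $(j,\sigma,\eta)$, then for every $v>0$,*
$$\frac{j'-j}v+v(\sigma-\sigma')\ge\beta(\eta'-\eta).$$

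**Proof** Both sides add over successive refinements. It therefore suffices to split one cell of probability $x$ into two cells of probabilities $\theta x$ and $(1-\theta)x$. The left side is then
$$1/v+2v\theta(1-\theta)x^2\ge2x\sqrt{2\theta(1-\theta)}.$$
The right side is $\beta x\,\mathsf h(\theta)$, where $\mathsf h$ is the binary entropy in nats. Topsøe (2001) proves that $\mathsf h(\theta)\le\ln2\cdot(4\theta(1-\theta))^{1/\ln4}$. Since $1/\ln4>1/2$, this gives $\mathsf h(\theta)\le2\ln2\sqrt{\theta(1-\theta)}$, as required. ∎

**The graphs.** Fix a rational $q\in(1,4]$ and an integer $s\ge3$, and let $I=s^2$. For $i=1,\dots,I$, create a class of $Nq^{-i}$ workers and a block of $Nq^i$ tasks, where $N$ is chosen to make all these numbers integers. In $\mathcal B$, class $i$ labels blocks $1,\dots,i$. In $\mathcal B'$, it labels only block $i$.

In both graphs, sharing block $i$ equally within class $i$ satisfies (1). So class $i$ has fractional degree $q^{2i}$, and $R=NI$. By Lemma 1, the integer degree sequences agree as well.

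**The graph $\mathcal B'$.** Apply the attack of Section A.5 independently to each component, using $\lfloor(n+k)q^i/R\rfloor$ versions of each worker in class $i$. For large $k$ these numbers are positive, and there are at most $n+k$ rows in total. Hence
$$C(\mathcal B',k)\le\sum_i\frac{Nq^i}{\lfloor(n+k)q^i/R\rfloor}=(1+o(1))\frac{R^2}{n+k}.$$
Theorem 6 supplies the matching lower bound.

**A rule for $\mathcal B$.** Call a labeling *consistent* with the responses if, for every $i$, its restriction to blocks $1,\dots,i$ occurs as a response row at least $Nq^{-i}$ times. Let $\mathcal Y$ be the set of consistent labelings. It contains the truth.

Partition $\mathcal Y$ by the restriction to blocks $1,\dots,i$, and let $j_i$ be the number of cells. These partitions become finer as $i$ grows. Counting rows gives
$$N\sum_iq^{-i}j_i\le n+k.\tag{9}$$

The rule draws its output from a distribution that maximizes the minimum, over $y\in\mathcal Y$, of the expected number of agreements with $y$. By the minimax theorem, this value equals the best expected agreement attainable against some prior $\pi$ on $\mathcal Y$. Let $\sigma_i$ and $\eta_i$ be the parameters of the $i$-th partition under $\pi$. Two independent draws from $\pi$ agree on all of block $i$ with probability at least $\sigma_i$. On this input, the rule therefore guarantees at least $N\sum_iq^i\sigma_i$ correct labels in expectation.

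Put $X_i=j_i/(uq^i)$ and $Y_i=uq^i\sigma_i$, where $u>0$ is chosen so that $\sum_iX_i=\sum_iY_i$. Let $Z=\sum_i(X_i+Y_i)$. By (9),
$$N\sum_iq^i\sigma_i\ge\frac{N^2}{n+k}\Big(\sum_iX_i\Big)\Big(\sum_iY_i\Big)=\Big(\frac Z{2I}\Big)^2\frac{R^2}{n+k}.\tag{10}$$

**Bounding $Z$.** Lemma 10 with $v=uq^{i+1/2}$ gives
$$\sqrt q\,(X_{i+1}+Y_i)-\frac{X_i+Y_{i+1}}{\sqrt q}\ge\beta(\eta_{i+1}-\eta_i).$$
Choose $a$ among the first $s$ indices and $b$ among the last $s$ indices so that $X_a+Y_a\le Z/s$ and $X_b+Y_b\le Z/s$. Write $\delta=\sqrt q-1/\sqrt q$. Summing over $a\le i<b$ yields
$$\delta Z+\sqrt q\,(X_b+Y_a)\ge\beta(\eta_b-\eta_a).$$
By (8) and the inequality $\ln x\le x$,
$$\eta_b-\eta_a\ge-\ln\sigma_b-\ln j_a\ge(b-a)\ln q-Y_b-X_a .$$
Since $\sqrt q<\beta$ and $b-a\ge I-2s$, it follows that $(\delta+2\beta/s)Z\ge\beta(I-2s)\ln q$. Equivalently,
$$\frac Z{2I}\ge\frac\beta2\cdot\frac{(1-2/s)\ln q}{\delta+2\beta/s}.$$

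This bound does not depend on $k$, the responses, or $\pi$. Because $(\ln q)/\delta\to1$ as $q\to1$, choosing $q$ close to $1$ and then $s$ large brings it arbitrarily close to $\beta/2$. Since $(\beta/2)^2=1/(2\ln^22)$, inequality (10) proves the theorem. ∎
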